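# The Iteration Cost of Signal and Noise Statistics Oblivious Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit (OMP) can stop after $k_0$ iterations on a $k_0$-sparse vector if it is told $k_0$ or the noise variance. Residual ratio thresholding (RRT) needs neither, but it runs about $n/2$ iterations on an $n\times p$ design. We determine how much of this overhead is necessary. We consider all stopping rules that see everything OMP computes. They must match OMP with known sparsity at high signal to noise ratio, on supports of size at most $K$ whose Gram eigenvalues exceed $\lambda$.

A sharp transition occurs at $2K\log(p/K)=\lambda n$. Below it, $k_0$ iterations suffice on every design. Above it, the optimal number of iterations on a Gaussian design is asymptotically $K-\lambda n/(2\log(p/K))$, even for a 1-sparse vector in arbitrarily weak noise. For the budget $K\approx n/2$ used by RRT, an explicit matrix forces every rule to run $(1-o(1))K$ iterations. A single early stopped version of RRT attains all three bounds.

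## 1. Introduction

Consider recovering the support $\mathcal S$ of $\beta\in\mathbb R^p$ from $y=X\beta+w$. The matrix $X\in\mathbb R^{n\times p}$ has unit norm columns, $w\sim\mathcal N(0,\sigma^2I_n)$, and $k_0=|\mathcal S|$. OMP selects one column per iteration, at a cost of $O(np)$. If it selects the right columns and the signal to noise ratio (SNR) is high, then knowing either $k_0$ or $\sigma^2$ lets it stop after $k_0$ iterations (Tropp, 2004; Cai & Wang, 2011).

Kallummil & Kalyani (2018), henceforth KK, proposed RRT for the case where both are unknown. RRT runs a fixed number $K$ of iterations, by default $\lfloor(n+1)/2\rfloor$, and then looks back for the last sharp drop in the residual norm. In their Remark 2, KK regard the resulting factor of order $n/k_0$ in running time as the price of not knowing $k_0$ or $\sigma^2$. We ask whether this price has to be paid.

Earlier work on OMP gives upper bounds. Several methods run to a preset budget (Ing & Lai, 2011; Kallummil & Kalyani, 2017; 2019). Under stronger sparsity and design assumptions, one can stop at the first small drop in the residual (Luo, Spindler & Kück, 2016) or use a separately computed noise estimate (Stankewitz, 2022).

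The closest lower bounds we know are of two kinds. Blanchard, Hoffmann & Reiß (2018) bound stopping rules for truncated SVD, where the noise level and the order of the directions are known. Verzelen (2012) shows that adapting to both sparsity and variance increases the prediction risk when $K\log(p/K)$ is large compared with $n$; see also Giraud, Huet & Verzelen (2012). We share with the latter work the idea that noise can imitate a sparse signal. Our bounds, however, concern computation, and they persist at SNRs where recovery is statistically easy. We know of no earlier lower bound on the number of iterations needed by oblivious OMP.

### 1.1 Contributions of this paper

Let $c=\lim 2K\log(p/K)/n$, and let $\theta(c)$ be the largest root of $\theta=1-e^{-c\theta}$. For $k_0=o(K)$, the optimal number of iterations is as follows. The last three rows hold up to $o(K)$.

| Setting | Optimal number of iterations | Theorem |
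|---|---|---|
| $c<\lambda$, any design | $k_0$ | 2 |
| $c>\lambda$, Gaussian design | $(1-\lambda/c)K$ | 3 |
| Worst design, $\log K=o(\log p)$ | between $\theta(c)K$ and $\theta(c/\lambda)K$ | 2, 4 |
| Worst design, $K=\lfloor(n+1)/2\rfloor$, $p\ge n\log n$ | $K$ | 5 |

The two bounds in the third row meet as $\lambda\uparrow1$. We also show that the overhead can be removed entirely under the restricted isometry hypothesis of KK, when $p>n$ and $\log p=o(n^{1/3})$.

Section 2 defines the stopping rules. Section 3 presents the algorithm, and Section 4 states the bounds. The proofs are in Section 6.

### 1.2 Notations used

The $j$th column of $X$ is $x_j$, and $X_A$ is the submatrix indexed by $A$. $P_A$ is the projection onto its span, and $P_A^\perp=I_n-P_A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $s_{\min}$ for the least singular value, and $\beta_{\min}=\min_{j\in\mathcal S}|\beta_j|$. The Beta law $\mathbb B(a,b)$ has distribution function $F_{a,b}$. "W.h.p." means with probability tending to one. Throughout, $n\ge3$, $K\le\min(p,(n+1)/2)$ and $L=\log(p/K)$, and $\lambda\in(0,1)$ is fixed.

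## 2. OMP and oblivious stopping rules

OMP starts from $\mathcal S^0=\emptyset$ and $r^0=y$. Iteration $k$ computes
$$t_k=\arg\max_j|x_j^Tr^{k-1}|,\qquad \mathcal S^k=\mathcal S^{k-1}\cup\{t_k\},\qquad r^k=P_{\mathcal S^k}^\perp y .$$
The residual ratio is $RR(k)=\|r^k\|/\|r^{k-1}\|$. Let $\mathcal O=\{\mathcal S^{k_0}=\mathcal S\}$ be the event that OMP with known sparsity succeeds.

**Definition 1.** A pair $(X,\beta)$ is *admissible* if

- $1\le k_0\le K$,
- $\lambda_{\mathcal S}:=s_{\min}(X_{\mathcal S})^2>\lambda$, and
- there is an $\epsilon_0>0$ such that $\mathcal O$ occurs whenever $\|w\|<\epsilon_0$.

KK assume that the restricted isometry constant (RIC) $\delta=\delta_{k_0+1}$ is below $1/\sqrt{k_0+1}$. Their proofs use this assumption only through two consequences, and Definition 1 retains both. The first is $\lambda_{\mathcal S}\ge1-\delta$. The second, their Lemma 1 (due to Liu, Fang & Liu, 2017), is that $\epsilon_0$ may be taken to be
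$$\epsilon_{omp}=\beta_{\min}\left[\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\sqrt{k_0+1}\,\delta}\right]^{-1}\le\tfrac12\sqrt{1-\delta}\,\beta_{\min}.\tag{1}$$

**Definition 2.** The *trace* after $k$ iterations consists of $y$, the indices $t_1,\dots,t_k$, the selected columns, and the correlation vectors $X^Tr^0,\dots,X^Tr^k$. A *rule* reads the growing trace, stops after some number $T$ of iterations, and outputs any set $\hat{\mathcal S}$. It knows $n,p,K,\lambda$, and it may use randomness and unlimited computation.

A rule is *$\alpha$-reliable* if, for every admissible pair, $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\alpha$ at $\sigma=0$ and $\limsup_{\sigma\to0}\mathbb P(\hat{\mathcal S}\neq\mathcal S)\le\alpha$.

This is the type of guarantee stated in Theorem 6 of KK, extended to admissible pairs. Our lower bounds use only the requirement at $\sigma=0$.

## 3. Early stopped residual ratio thresholding

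### 3.1 Behaviour of the correlations for $k<k_0$

After $k$ correct iterations, at most $K-k$ columns of the support remain. We therefore monitor
$$\gamma_k=\max_{|J|=K-k}\frac{\|X_J^Tr^k\|^2}{\|r^k\|^2},$$
with $\gamma_k=0$ if $r^k=0$ or $k=K$. Given $X^Tr^k$, this costs $O(p)$ operations. The next lemma rests on an eigenvalue inequality that is standard in the analysis of greedy methods (e.g. Das & Kempe, 2011).

**Lemma 1.** *Let $(X,\beta)$ be admissible and $\|w\|<\min(\epsilon_0,\sqrt{\lambda_{\mathcal S}}\,\beta_{\min})$. Then*
$$\gamma_k\ge\lambda_{\mathcal S}-\frac{\|w\|^2}{\beta_{\min}^2}\quad\text{for }k<k_0,\qquad RR(k_0)\le\frac{\|w\|}{\sqrt{\lambda_{\mathcal S}}\,\beta_{\min}}.$$

At high SNR, observing $\gamma_k<\lambda$ therefore certifies that the whole support has been selected.

### 3.2 The algorithm

For $\alpha\in(0,1)$, put $\Gamma(k)^2=F^{-1}_{(n-k)/2,\,1/2}\big(\alpha/(Kp^k)\big)$.

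> **Algorithm 1: Early stopped RRT**
>
> **Step 1.** Run OMP until $T^*=\min\{k\ge1:\gamma_k<\lambda\}$.
>
> **Step 2.** Set $\hat k=\max\{k\le T^*:RR(k)\le\Gamma(k)\}$, or $\hat k=0$ if there is no such $k$.
>
> **Output.** $\hat{\mathcal S}=\mathcal S^{\hat k}$.

The algorithm computes $T^*+1$ correlation vectors, and $T^*\le K$ always holds.

*Remark 1.* KK use larger thresholds, with $p-k+1$ in place of $p^k$. Their proof treats the noise as Gaussian after conditioning on the selected support. We could not justify that step, so we take a union bound over all supports instead. The choice of thresholds does not affect $T^*$.

## 4. Analytical results

### 4.1 Upper bounds for every design

**Theorem 1.** *For every admissible pair, Algorithm 1 satisfies $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\alpha+\mathbb P(\|w\|\ge\epsilon_*)$, where*
$$\epsilon_*=\min\left(\epsilon_0,\ \sqrt{\lambda_{\mathcal S}-\lambda}\,\beta_{\min},\ \Gamma(k_0)\sqrt{\lambda_{\mathcal S}}\,\beta_{\min}\right).$$
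*In particular, it is $\alpha$-reliable.*

Theorems 2–4 concern sequences of problems with
$$K\to\infty,\qquad L\to\infty,\qquad 2KL/n\to c\in[0,\infty).\tag{2}$$
This implies $K=o(n)$. Both $\beta$ and $\sigma>0$ may depend on $n$.

**Theorem 2.** *Assume (2). For any sequence of admissible pairs:*

*a) If $c<\lambda$, then $\mathbb P(\mathcal O,\ T^*>k_0)\to0$.*

*b) For every $\rho>\theta(c/\lambda)$, $\mathbb P(\mathcal O,\ T^*\ge k_0+\rho K)\to0$.*

When $p>n$, the RIC hypothesis of KK forces $k_0<n^{2/3}$, so a much smaller budget than $n/2$ covers it.

**Corollary 1.** *Let $p>n$, $\log p=o(n^{1/3})$, $k_0\ge1$ and $\delta_{k_0+1}<1/\sqrt{k_0+1}$. Suppose that $\sigma\sqrt{n+2\sqrt{n\log n}}\le\epsilon_{omp}$. Then Algorithm 1 with $K=\lceil n^{2/3}\rceil$, $\lambda=1/5$ and $\alpha=1/n$ has $T^*=k_0$ and $\hat{\mathcal S}=\mathcal S$ w.h.p.*

These are the matrix and SNR conditions of Theorem 5 of KK. In this range of $p$, the running time falls from $O(n^2p)$ to the $O(k_0np)$ of OMP with known sparsity.

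### 4.2 Tightness of the certificate

The next lemma is a converse to Lemma 1. While $\gamma_m$ stays above $\lambda$, a trace produced by noise can be completed to a noiseless instance on which OMP goes on to succeed. The proof is a resisting oracle argument in the sense of Nemirovski & Yudin (1983).

**Lemma 2.** *Consider a sequence of problems with $\sigma>0$, where $X$ is fixed or independent of $w$. Let $k_0\le m<K$ and $A=\mathcal S^m$. Let $\bar J$ index the $K-m$ largest entries of $|X^Tr^m|$. Suppose that, for some fixed $\lambda'>\lambda$:*

*i) W.h.p., $\gamma_m\ge\lambda'$, each of the first $m$ iterations has a unique maximiser, and the $K-m+1$ largest entries of $|X^Tr^m|$ are distinct.*

*ii) In probability, $s_{\min}(X_A)\to1$, $\|P_AX_{\bar J}\|\to0$ and $\|X^Tr^m\|_\infty/\|r^m\|\to0$.*

*Then w.h.p. there is an admissible pair $(X',\beta')$ with more than $m$ nonzero coefficients, with $X'\beta'=y$, and with the same trace after $m$ iterations. Consequently every $\alpha$-reliable rule satisfies*
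$$\mathbb P(T\le m,\ \hat{\mathcal S}=\mathcal S)\le\alpha+o(1).\tag{3}$$

By (3), a reliable rule whose error probability on the given problem is at most $\alpha+o(1)$ must run more than $m$ iterations with probability at least $1-2\alpha-o(1)$.

### 4.3 The exact cost on Gaussian designs

**Theorem 3.** *Assume (2) with $c>\lambda$. Let $X$ have independent standard Gaussian columns normalised to unit length. Let $\beta$ be deterministic with $1\le k_0=o(K)$, and let $\sigma>0$ be such that $\mathbb P(\mathcal O)\to1$. For every $\eta>0$:*

*a) Every $\alpha$-reliable rule satisfies (3) with $m=(1-\lambda/c-\eta)K$.*

*b) W.h.p., $T^*\le(1-\lambda/c+\eta)K$.*

Theorems 2 and 3 show that the transition at $c=\lambda$ is sharp. They allow $p$ to be polynomial in $n$. The lower bound applies to a 1-sparse vector at every sufficiently high finite SNR. OMP finds its support in the first iteration, and all remaining iterations are spent establishing that the residual is noise.

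*Remark 2.* A rule that is reliable for one budget is reliable for all smaller budgets. Suppose $p/n\to\infty$ and $\log p=o(n)$. Theorem 3 then shows that, with the budget of RRT, a Gaussian design requires more than $Cn/\log(p/n)$ iterations for every constant $C$.

### 4.4 Worst case designs

**Theorem 4.** *Assume (2) with $c>0$ and $\log K=o(\log p)$. Let $\rho\in(0,1)$ satisfy*
$$(1-\rho)(e^{c\rho}-1)>\lambda\rho.\tag{4}$$
*There are matrices $X$ with the following property. If $\mathcal S=\{1\}$ and $0<2\sigma\sqrt n\le|\beta_1|$, then every $\alpha$-reliable rule satisfies (3) with $m=\rho K$.*

For $c>1$, condition (4) holds at $\rho=\theta(c)$. Together with Theorem 2, this shows that the worst case fraction of the budget tends to $\theta(c)$ as $\lambda\uparrow1$. For $c>\lambda$, condition (4) also holds slightly above $\rho=1-\lambda/c$, so Gaussian designs are not the worst. For example, at $c=2$ and $\lambda\uparrow1$, a Gaussian design costs $0.5K$ iterations and the worst design costs about $0.797K$.

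Our last result treats the budget used by RRT. It also covers *output rules*. These know $X$ completely, but see $y$ only through the selected indices, the least squares coefficients and the residual norms. RRT is an output rule.

**Theorem 5.** *Let $K=\lfloor(n+1)/2\rfloor$ and $p\ge n\log n$. There is an explicit matrix $X$ with the following properties. If $\mathcal S=\{1\}$ and $0<2\sigma\sqrt n\le|\beta_1|$, then for every $\eta\in(0,1)$:*

*a) Every $\alpha$-reliable rule satisfies (3) with $m=(1-\eta)K$.*

*b) The same bound holds for output rules. It suffices that the rule has error at most $\alpha$ on this one matrix, for noiseless vectors whose support $\mathcal S'$ has at most $K$ elements, has orthonormal columns, and satisfies the exact recovery condition $\max_{j\notin\mathcal S'}\|X_{\mathcal S'}^\dagger x_j\|_1<1$ of Tropp (2004).*

Thus no reliable rule improves the worst case iteration count of RRT by any constant factor.

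*Remark 3.* When $p=n$, output rules pay a linear price even under the RIC hypothesis of KK. For $X=I_n$, whose RICs all vanish, Appendix F proves b) with $m=n/4$.

## 5. Conclusions

Running OMP without $k_0$ and $\sigma^2$ needs no extra iterations when $c<\lambda$, and needs a constant fraction of the budget when $c>\lambda$. Early stopped RRT achieves the optimal fraction on Gaussian designs, and on worst case designs in the settings of Theorem 4 (as $\lambda\uparrow1$) and Theorem 5.

Two questions remain open. For fixed $\lambda<1$ and finite $c>\lambda$, we have only bracketed the worst case constant. Also, our lower bounds do not cover algorithms that form products with $X$ beyond those formed by OMP.

## 6. Supplementary materials: Proofs of Theorems 1–5

We use three standard facts. First,
$$\|r^{k+1}\|^2\le\|r^k\|^2-\|X^Tr^k\|_\infty^2.\tag{5}$$

Second, let $A\subsetneq A'$ be fixed sets with $|A'|<n$ and $X_{A'}$ of full column rank. Put $d=n-|A|$ and $i=|A'\setminus A|$. Then $Z=\|P_{A'}^\perp w\|^2/\|P_A^\perp w\|^2$ has law $\mathbb B(\frac{d-i}2,\frac i2)$, and
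$$\mathbb P(Z\le t)\le(ed/i)^{i/2}\,t^{(d-i)/2}\qquad(0\le t\le1).\tag{6}$$
Indeed, for $t<1-i/d$, Lemma 2.2 of Dasgupta & Gupta (2003) gives the stronger bound $(td/(d-i))^{(d-i)/2}((1-t)d/i)^{i/2}$. For larger $t$, the right side of (6) is at least one.

Third, $\binom pi\le(ep/i)^i\le e^{iL+K}$ for $1\le i\le K$.

### Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** For $k<k_0$ we have $\mathcal S^k\subsetneq\mathcal S$. Write $r^k=v+w'$, where $v=P_{\mathcal S^k}^\perp X\beta$ and $\|w'\|\le\|w\|$. The vector $v$ is a combination of the columns of $X_{\mathcal S}$, with coefficient $\beta_j$ for each $j\in\mathcal S\setminus\mathcal S^k$. Hence $\|v\|\ge\sqrt{\lambda_{\mathcal S}}\beta_{\min}>\|w'\|$.

The distance from $v$ to the line through $r^k$ is at most $\|w'\|$. So the sine of the angle between $v$ and $r^k$ is at most $\zeta=\|w\|/(\sqrt{\lambda_{\mathcal S}}\beta_{\min})$, and
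$$\|P_{\mathcal S}^\perp r^k\|\le\zeta\|r^k\|.$$
Taking $k=k_0-1$ gives the bound on $RR(k_0)$. Moreover,
$$\|X_{\mathcal S}^Tr^k\|^2\ge\lambda_{\mathcal S}\|P_{\mathcal S}r^k\|^2\ge\lambda_{\mathcal S}(1-\zeta^2)\|r^k\|^2.$$
The vector $X_{\mathcal S}^Tr^k$ has at most $K-k$ nonzero entries, which gives the bound on $\gamma_k$. ∎

**Theorem 1.** If $\|w\|<\epsilon_*$, then $\mathcal O$ occurs, and Lemma 1 gives $T^*\ge\hat k\ge k_0$. If $\sigma=0$, then $T^*=k_0$ and we are done.

Otherwise, an error requires $RR(k)\le\Gamma(k)$ for some $k_0<k\le T^*$. For such a $k$, $RR(k)^2$ equals $\|P_{A\cup\{j\}}^\perp w\|^2/\|P_A^\perp w\|^2$ for one of at most $p^k$ deterministic pairs $(A,j)$ with $|A|=k-1$ and $X_{A\cup\{j\}}$ of rank $k$. Each of these ratios is at most $\Gamma(k)^2$ with probability $\alpha/(Kp^k)$. Summing over the pairs and over $k\le K$ gives at most $\alpha$. ∎

### Appendix B: Proofs of Theorem 2 and Corollary 1

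Rescale so that $\sigma=1$. On $\mathcal O$ we have $r^{k_0}=P_{\mathcal S}^\perp w$.

**Theorem 2a).** Each $Z_j=x_j^TP_{\mathcal S}^\perp w$ is a centred Gaussian with variance at most one, so $\mathbb P(Z_j^2>t)\le e^{-t/2}$. The sum of the $K$ largest $Z_j^2$ is at most
$$2KL+\sum_j(Z_j^2-2L)_+.$$
The last sum has mean at most $2pe^{-L}=2K=o(n)$. Also $\|P_{\mathcal S}^\perp w\|^2/n\to1$ in probability. Hence $\gamma_{k_0}\le c+o_P(1)$ on $\mathcal O$.

**Theorem 2b).** We may assume $\rho<1$. Put $m=\lceil\rho K\rceil$. If $T^*\ge k_0+m$, then $k_0+m\le K$, and $\gamma_k\ge\lambda$ for $k_0\le k<k_0+m$. By (5) and $k_0\ge1$,
$$\frac{\|r^{k_0+m}\|^2}{\|r^{k_0}\|^2}\le\exp\Big(-\lambda\sum_{i=1}^m\frac1{K-i}\Big)\le\Big(1-\frac mK\Big)^\lambda .$$
Apply (6) to each full rank set obtained by adding $m$ columns to $\mathcal S$. This gives
$$\mathbb P(\mathcal O,\ T^*\ge k_0+m)\le\binom pm\Big(\frac{en}m\Big)^{m/2}\Big(1-\frac mK\Big)^{\lambda(n-K)/2}.$$
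The logarithm of the right side is at most $\frac n2\big(c\rho+\lambda\log(1-\rho)+o(1)\big)$. It tends to $-\infty$ because $\rho>\theta(c/\lambda)$. ∎

**Corollary 1.** Since $\delta<1$, we have $k_0+1\le n$. Choose $n+1$ columns of $X$ and a unit vector $v$ in their null space. Their Gram matrix minus the identity, $H$, has zero diagonal and satisfies $v^THv=-1$. For a uniformly random subset $I$ of $k_0+1$ of these columns,
$$\frac{(k_0+1)k_0}{(n+1)n}=-\mathbb E\,v_I^TH_{II}v_I\le\delta\,\mathbb E\|v_I\|^2=\delta\,\frac{k_0+1}{n+1}.$$
Thus $k_0/n<1/\sqrt{k_0+1}$, and so $k_0<n^{2/3}\le K$.

Next, $\lambda_{\mathcal S}\ge1-\delta>4/15$. So the pair is admissible and $\lambda_{\mathcal S}-\lambda\ge\lambda_{\mathcal S}/4$. By (6),
$$\alpha/(Kp^{k_0})\le\sqrt{en}\,\Gamma(k_0)^{n-k_0}.$$
Since $K\log p=o(n)$, this gives $\Gamma(k_0)\to1$. By (1), we may take $\epsilon_*=\epsilon_{omp}$ for large $n$.

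The noise condition gives $\|w\|<\epsilon_*$ w.h.p., so $\mathcal O$ and $T^*\ge k_0$ hold w.h.p. Now apply Theorem 1, and Theorem 2a) with $c=0$. ∎

### Appendix C: Proof of Lemma 2

We may assume $\lambda'<1$. Write
$$r=r^m,\qquad u=r/\|r\|,\qquad a_j=x_j^Tu,\qquad \nu_j=\|P_A^\perp x_j\|.$$
For $j\in\bar J$, put $h_j=a_j/\nu_j$. By ii), $\nu_j\to1$ and $h_j\to0$ in probability, uniformly on $\bar J$.

Order $\bar J$ by decreasing $|a_j|$. Let $J$ be its shortest initial segment with $g:=\sum_{j\in J}h_j^2\ge\lambda'$. This exists when $\gamma_m\ge\lambda'$, because $h_j^2\ge a_j^2$. W.h.p.,
$$g\le1,\qquad\max_{j\in J}h_j^2\le g/2,\qquad\min_{j\in J}|a_j|>\max_{i\notin J}|a_i|,\tag{7}$$
$$\min\Big(s_{\min}(X_A),\ \sqrt g\min_{j\in J}\nu_j\Big)-\|P_AX_J\|>\sqrt\lambda.\tag{8}$$
In particular, $a_j\ne0$ on $J$, so $J$ is disjoint from $A$. Define $\beta'$ to be zero outside $A\cup J$, with
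$$\beta'_j=\frac{\|r\|\,a_j}{g\,\nu_j^2}\quad(j\in J),\qquad \beta'_A=X_A^\dagger(y-X_J\beta'_J).$$
For fixed $X$, $A$ and $J$, the vector $\beta'_J$ is a function of $P_A^\perp y$. The vector $X_A^\dagger y$ is a nondegenerate Gaussian independent of $P_A^\perp y$. There are finitely many pairs $(A,J)$, so almost surely no entry of $\beta'_A$ vanishes. The rest of the construction is deterministic.

**Step 1: A Gram matrix.** Divide a circle of length one into arcs of lengths $h_j^2/g\le1/2$, for $j\in J$. Let $M_{ij}$ be the measure of the set of points in arc $i$ whose antipode lies in arc $j$. Then $M$ is symmetric and nonnegative, has zero diagonal, and has row sums $h_i^2/g$.

Put $W_{ij}=gM_{ij}/(h_ih_j)$. Then $Wh=h$, and for every $v$,
$$|v^TWv|\le\frac g2\sum_{i,j}M_{ij}\Big(\frac{v_i^2}{h_i^2}+\frac{v_j^2}{h_j^2}\Big)=\|v\|^2.$$
So $G=I-(1-g)W$ has unit diagonal and satisfies $G\succeq gI$ and $Gh=gh$.

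Choose unit vectors $(z_j)_{j\in J}$ in $\operatorname{span}(X_A)^\perp$ with Gram matrix $G$. The vector $g^{-1}\sum_jh_jz_j$ has unit norm and has inner product $h_j$ with $z_j$. After an orthogonal transformation of $\operatorname{span}(X_A)^\perp$, we may assume that this vector is $u$.

**Step 2: The new design.** Let $V$ be the span of $X_A$ and the $z_j$. Its dimension is at most $K<n$, so we can choose unit vectors $\omega_j\perp V$. Set
$$x_j'=\begin{cases}x_j,&j\in A,\\ P_Ax_j+\nu_jz_j,&j\in J,\\ P_Ax_j+a_ju+\sqrt{\nu_j^2-a_j^2}\;\omega_j,&\text{otherwise.}\end{cases}$$
These columns have unit norm. We have $X_J'\beta_J'=P_AX_J\beta_J'+r$, and therefore $X'\beta'=y$.

For every $j$, the columns $x_j$ and $x_j'$ have the same projection onto $\operatorname{span}(X_A,u)$. This space contains $r^0,\dots,r^m$. By induction on the iteration, $(X,y)$ and $(X',y)$ give the same trace after $m$ iterations.

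**Step 3: Conditioning.** We have $X'_{A\cup J}=[X_A,(\nu_jz_j)_{j\in J}]+[0,P_AX_J]$. The two blocks of the first matrix are mutually orthogonal. Hence $G\succeq gI$ and (8) give $s_{\min}(X'_{A\cup J})^2>\lambda$.

**Step 4: OMP recovers $\beta'$.** Let $I\subsetneq J$, and let $q$ be the residual of $y$ after projection onto the span of $X'_{A\cup I}$. Then $q\ne0$, $q\in V$, $P_Aq=0$ and $r^Tq=\|q\|^2$. For $i\notin A\cup J$, it follows that
$$|x_i'^Tq|=|a_i|\,\|q\|^2/\|r\|.$$
On the other hand, $\sum_{j\in J}|\beta_j'||a_j|=\|r\|$. Hence
$$\|q\|^2=\sum_{j\in J}\beta_j'\,x_j'^Tq\le\frac{\|r\|}{\min_{j\in J}|a_j|}\,\max_{j\in J}|x_j'^Tq|.$$
By (7), the best column in $J\setminus I$ strictly beats every column outside $A\cup J$. So OMP selects $A$ and then all of $J$.

This conclusion rests on finitely many strict inequalities, including those of the first $m$ iterations. They survive small perturbations of $y$, so $(X',\beta')$ is admissible.

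**Step 5: The lower bound.** Condition on a pair $(X,y)$ for which the construction succeeds. The probability that a rule stops by iteration $m$ and outputs $\mathcal S$ is the same on the noiseless instance $(X',\beta')$. There this output is wrong, because $|A\cup J|>m\ge k_0$. So the probability is at most $\alpha$. Averaging over $(X,y)$ gives (3). ∎

**Ties.** For fixed $X$ and $A$, the equality $|x_i^TP_A^\perp y|=|x_j^TP_A^\perp y|$ has probability zero unless $P_A^\perp x_i=\pm P_A^\perp x_j$. This gives the no-tie conditions in i) almost surely for Gaussian designs. It does the same in Appendices E and F, where the columns that compete for the top positions are orthogonal to those already selected and are pairwise nonparallel.

### Appendix D: Proof of Theorem 3

Greedy encoding of Gaussian noise with a Gaussian dictionary is known to attain the rate–distortion bound (Venkataramanan, Sarkar & Tatikonda, 2014). We use a similar fact for OMP. Its selections fit the noise so well that the expected number of equally good selections is only $e^{o(n)}$. Hence they avoid any independent defect of probability $e^{-\Omega(n)}$.

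Fix $\rho\in(0,1)$, and put $m=\lfloor\rho K\rfloor>k_0$ and $\ell=K-m$. We prove that condition ii) of Lemma 2 holds and that
$$\gamma_m\to c(1-\rho)\quad\text{in probability.}\tag{9}$$
It suffices to treat small $\eta$. Part a) then follows from Lemma 2 with $\rho=1-\lambda/c-\eta$. Part b) follows from (9) with $\rho=1-\lambda/c+\eta$.

**Step 1: Every direction has many correlated columns.** Fix $\epsilon\in(0,1)$ and put $\tau^2=(1-\epsilon)2L/n$. For a unit vector $u$, the density of $x_j^Tu$ is of order $\sqrt n(1-t^2)^{(n-3)/2}$. Integrating over $[\tau,\tau+n^{-1/2}]$ gives
$$q:=\mathbb P(x_j^Tu\ge\tau)\ge e^{-(1-\epsilon+o(1))L},\qquad\text{so}\qquad pq\ge Ke^{(\epsilon-o(1))L}.$$

We apply Vapnik's relative deviation inequality (Anthony & Shawe-Taylor, 1993) to half-spaces $H$, which have VC dimension $n+1$. For the empirical measure $\mu_p$ of $p$ independent points with law $\mu$, it states that
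$$\mathbb P\Big(\exists H:\ \mu(H)-\mu_p(H)>t\sqrt{\mu(H)}\Big)\le4\Big(\frac{2ep}{n+1}\Big)^{n+1}e^{-pt^2/4}.$$
Take $t=\sqrt q/2$. The right side tends to zero, because $nL=O(KL^2)=o(pq)$. Thus, w.h.p., every unit vector $u$ has at least $pq/2\ge K$ columns with $x_j^Tu\ge\tau$. Call this event $\mathcal U$. Letting $\epsilon\to0$ slowly, we may assume that $\tau^2=(1+o(1))2L/n$ and $\mathbb P(\mathcal U)\to1$.

**Step 2: Fixed sets.** Fix disjoint sets $A\supset\mathcal S$ and $J$ with $|A|=m$ and $|J|=\ell$. There are at most $e^{(K-k_0)L+2K}$ such pairs. Put $u=P_A^\perp w/\|P_A^\perp w\|$. For $j\in J$, write
$$x_j=a_ju+\sqrt{1-a_j^2}\,\xi_j.$$
Given $(X_A,w)$, the $\xi_j$ are independent, uniform on the unit sphere of $u^\perp$, and independent of the $a_j$. Consider the four variables
$$R=\frac{\|P_A^\perp w\|^2}{\|P_{\mathcal S}^\perp w\|^2},\qquad s_{\min}(X_A),\qquad\Sigma=\sum_{j\in J}a_j^2,\qquad D=\big\|P_A[\xi_j]_{j\in J}\big\|.$$
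They are mutually independent. Indeed, the law of $R$ given $X$ does not depend on $X$. Given $(X_A,w)$, the variables $\Sigma$ and $D$ are independent, and their laws do not depend on $(X_A,w)$.

By (6) and $K=o(n)$,
$$\mathbb P\big(R\le(1-\tau^2)^{m-k_0}\big)\le e^{-(m-k_0)L+o(n)}.\tag{10}$$
The moments of $na_j^2$ are at most those of $\chi_1^2$. Hence $\mathbb Ee^{(1-1/L)n\Sigma/2}\le L^{\ell/2}=e^{o(n)}$. So for each fixed $\zeta\ge0$,
$$\mathbb P(\Sigma\ge\ell\tau^2+\zeta)\le e^{-\ell L-\zeta n/2+o(n)}.\tag{11}$$

For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Write $X_A$ and $[\xi_j]$ as column-normalised Gaussian matrices $G_1$ and $G_2$, where the columns of $G_2$ lie in $u^\perp$. Then
$$s_{\min}(X_A)\ge s_{\min}(G_1)/\|G_1\|,\qquad D\le\|P_AG_2\|/s_{\min}(G_2).$$
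In an orthonormal basis of $\operatorname{span}(X_A)$, the matrix $P_AG_2$ is an $m\times\ell$ standard Gaussian matrix. Since $K=o(n)$, for each fixed $\zeta>0$,
$$\mathbb P(s_{\min}(X_A)<1-\zeta)+\mathbb P(D>\zeta)\le e^{-\Omega(n)}.\tag{12}$$

**Step 3: Union bound.** Call $(A,J)$ *efficient* if $R\le(1-\tau^2)^{m-k_0}$ and $\Sigma\ge\ell\tau^2$. By (10) and (11), the expected number of efficient pairs is at most $e^{o(n)}$. By independence, (11) and (12), w.h.p. every efficient pair satisfies
$$s_{\min}(X_A)\ge1-\zeta,\qquad\|P_AX_J\|\le D\le\zeta,\qquad\Sigma\le\ell\tau^2+\zeta.$$

On $\mathcal O\cap\mathcal U$, the pair $(\mathcal S^m,\bar J)$ is efficient by (5), and it has $\Sigma=\gamma_m$. All its $a_j^2$ are at least $\tau^2$, so the largest is at most $\tau^2+\zeta$. Since $\ell\tau^2\to c(1-\rho)$ and $\zeta$ is arbitrary, (9) and condition ii) follow. ∎

### Appendix E: Proof of Theorem 4

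Rescale so that $\sigma=1$. Put
$$m=\lceil\rho K\rceil,\qquad d=\lfloor(n-1)/m\rfloor\sim 2L/(c\rho),\qquad f=1-e^{-c\rho}.$$
Then $\log K=o(d)$. Let $x_1$ be the first coordinate vector. Choose $m$ mutually orthogonal $d$-dimensional subspaces of $x_1^\perp$, which we call blocks. Divide the other columns among the blocks as evenly as possible. Draw each column independently and uniformly from the unit sphere of its block.

Each block has $(1-f)^{-d/2}e^{o(d)}$ columns. For a fixed unit vector $v$ in a block and fixed $t\in(0,1)$, a column $x$ of that block has $\mathbb P((x^Tv)^2\ge t)=(1-t)^{d/2}e^{o(d)}$.

Fix a small $\epsilon>0$. Let $v$ be the component of $w$ in one block. Let $v'$ be its residual after projection onto its most correlated column. Each of the following fails with probability $e^{-\Omega(d)}$.

1. $(1-\epsilon)d\le\|v\|^2\le(1+\epsilon)d$.
2. At least $K$ columns have $(x^Tv)^2\ge(f-\epsilon)\|v\|^2$.
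3. No column has $(x^Tv)^2>(f+\epsilon)\|v\|^2$.
4. No column has $(x^Tv')^2>(f+\epsilon)\|v'\|^2$.

Item 1 is a chi-square tail bound. Item 2 follows from Chebyshev's inequality, since the count is binomial with mean $e^{\Omega(d)}\gg K$. Item 3 is a union bound.

For item 4, fix a column $x$. Let $v''$ be the residual of $v$ after projection onto the best of the other columns, so that $v''$ is independent of $x$. Either $v'=v''$, or $x$ is the best column and $x^Tv'=0$. The same union bound therefore applies.

Since $\log m=o(d)$, all four items hold in every block w.h.p. By averaging, we can fix $X$ so that this remains true over $w$ alone. Also $t_1=1$ w.h.p., because $|\beta_1|\ge2\sqrt n$.

Put $\phi=(f-\epsilon)(1-\epsilon)$. An unused block has at least $K$ columns with squared correlation at least $\phi d$. In a block used once, all squared correlations are at most
$$(f+\epsilon)(1-f+\epsilon)(1+\epsilon)d<\phi d,$$
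provided $\epsilon$ is small. So iterations $2,\dots,m$ select columns from $m-1$ different blocks, and $\bar J$ lies in the remaining block. Thus $X_A$ has orthonormal columns and $P_AX_{\bar J}=0$.

Items 1 and 3 give $\|r^m\|^2=\Omega(n)$ and $\|X^Tr^m\|_\infty^2=O(d)=o(n)$. Finally,
$$\|r^m\|^2\le\|w\|^2-(m-1)\phi d=(1-\phi+o_P(1))n,$$
and so
$$\gamma_m\ge\frac{(1-\rho)\,\phi}{\rho\,(1-\phi)}-o_P(1).$$
As $\epsilon\to0$, the fraction tends to $(1-\rho)(e^{c\rho}-1)/\rho$, which exceeds $\lambda$ by (4). Lemma 2 therefore applies when $\epsilon$ is small enough. ∎

### Appendix F: Proofs of Theorem 5 and Remark 3

Rescale so that $\sigma=1$. Let $x_1$ be the first coordinate vector, and take $K-1$ mutually orthogonal coordinate planes in $x_1^\perp$. At most one coordinate is left over. Divide the other columns among the planes as evenly as possible. A plane that receives $N$ columns contains the unit vectors at angles $\pi j/N$, for $0\le j<N$. For large $n$, every plane has $N\ge\log n$.

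Put $\ell=\lfloor\eta K\rfloor$ and $m=K-\ell$. Let $t$ be the $\eta$-quantile of $\chi_2^2$, and let $\mu=\mathbb E[\chi_2^2\mid\chi_2^2\le t]$. The density of $\chi_2^2$ is decreasing, so $0<\mu<t/2$.

The noise energies $Q_i$ in the planes are independent $\chi_2^2$ variables. W.h.p., $t_1=1$ and $\max_iQ_i\le3\log n$. Selecting the best column of plane $i$ then leaves energy at most
$$Q_i\sin^2\frac{\pi}{2N}\le\epsilon_n:=\frac{3\pi^2}{4\log n}$$
in that plane. The squared correlation of this column, which we call the gain of the plane, lies in $[Q_i-\epsilon_n,Q_i]$.

By the law of large numbers, the $(\ell+1)$th smallest gain tends to $t$ in probability, while $\epsilon_n\to0$. So w.h.p. iterations $2,\dots,m$ select one column from each of the $m-1$ planes with the largest gains. Exactly $\ell$ planes remain unused, $X_A$ has orthonormal columns, and
$$\|r^m\|^2=\ell(\mu+o_P(1)),\qquad\min_{j\in A}(x_j^Ty)^2\ge t-o_P(1).\tag{13}$$

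**Part a).** W.h.p., $\Omega(n)$ planes have $Q_i\in[0.8t,0.9t]$, and all of these are unused. Each has at least $\lfloor N/3\rfloor$ columns within angle $\pi/6$ of the line through its noise vector. Such columns have squared correlation at least $0.6t$, and there are more than $K$ of them in total.

Used planes offer squared correlations of at most $\epsilon_n$. So $\bar J$ lies in unused planes, and $P_AX_{\bar J}=0$. By (13), $\gamma_m\ge0.6t/(\mu+o_P(1))>1$ w.h.p. Also $\|X^Tr^m\|_\infty^2\le3\log n$, whereas $\|r^m\|^2=\Omega(n)$. Lemma 2 applies.

**Part b).** Let $J$ contain one column from each unused plane, and put
$$y'=P_Ay+\frac{\|r^m\|}{\sqrt\ell}\sum_{j\in J}x_j .$$
This is a noiseless signal on $K$ orthonormal columns of the same matrix. Any other column is orthogonal to all of them except possibly one, and its inner product with that one has modulus below one. So the exact recovery condition holds, and OMP selects the support in decreasing order of coefficient magnitude.

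By (13), w.h.p. the coefficients on $J$ are smaller in magnitude than all those on $A$. Hence $y$ and $y'$ give the same indices, least squares coefficients and residual norms through iteration $m$. Step 5 of Appendix C now gives (3). ∎

**Remark 3.** Take $X=I_n$, $m=\lfloor n/4\rfloor$ and $\ell=K-m$. Define $y'$ as above, using any $\ell$ unselected coordinates. Let $Z$ be standard normal, and define $z$ by $\mathbb P(|Z|>z)=1/4$. In probability,
$$\min_{j\in A}y_j^2\to z^2\approx1.32,\qquad\frac{\|r^m\|^2}{\ell}\to4\,\mathbb E[Z^2;|Z|\le z]\approx1.11.$$
So w.h.p. the coefficients on $J$ are again the smallest, and the argument for part b) applies. ∎

## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics* 47.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics* 12. arXiv:1710.07278.

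Cai, T. T. and Wang, L. (2011). Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Transactions on Information Theory* 57.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Giraud, C., Huet, S. and Verzelen, N. (2012). High-dimensional regression with unknown variance. *Statistical Science* 27. arXiv:1109.5587.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica* 21.

Kallummil, S. and Kalyani, S. (2017). Tuning free orthogonal matching pursuit. arXiv:1703.05080.

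Kallummil, S. and Kalyani, S. (2018). Signal and noise statistics oblivious orthogonal matching pursuit. *ICML*. arXiv:1806.00650.

Kallummil, S. and Kalyani, S. (2019). Generalized residual ratio thresholding. arXiv:1912.08637.

Liu, C., Fang, Y. and Liu, J. (2017). Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit. *IEEE Transactions on Signal Processing* 65.

Luo, Y., Spindler, M. and Kück, J. (2016). High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Stankewitz, B. (2022). Early stopping for $L^2$-boosting in high-dimensional linear models. arXiv:2210.07850.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* 50.

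Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory* 60.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high-dimensional phenomenons. *Electronic Journal of Statistics* 6. arXiv:1008.0526.
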